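\documentclass[10pt,twoside]{article}
\usepackage{amsfonts,amsmath,geometry,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Staircase of Large Deviation Speeds in a Non-Commutative Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kargin proved the semicircle central limit theorem under Condition A, which is weaker than freeness. We determine how much spectral mass this condition allows outside the support of the semicircle. For self-adjoint summands of variance one and norm at most $K$, the largest possible mass of the normalized sum above $x$ is $\exp(-\Theta(N^{r}))$ when $a_{r-1}<x<a_{r}$, where $a_{0}=2$ and $a_{r}(a_{r}-a_{r-1})=2K^{2}$. For $x$ growing with $N$ we obtain bounds that match up to a constant shift of $x$ and a constant factor in the exponent. They are doubly exponential when $x$ is of order $\sqrt{N}$.
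\end{abstract}

\section{Introduction}

Normalized sums of bounded free variables approach the semicircle law in a very strong sense. If the summands are centered, have variance $1$ and have norm at most $K$, then the normalized sum $S_{N}$ has norm at most $2+K/\sqrt{N}$ (\cite{voiculescu86}). Thus, for every $x>2$, the spectral measure of $S_{N}$ eventually has no mass above $x$. This is one aspect of superconvergence (\cite{bv95}, \cite{kargin07b}).

In \cite{kargin07}, Kargin showed that the semicircle limit requires much less than freeness. His Condition A restricts only those mixed moments in which a given variable occurs once or twice. It is natural to ask what remains of superconvergence under this condition. How much spectral mass can lie above a point $x>2$?

Under Condition A the partial sums form a martingale, so the non-commutative Azuma and Bennett-type inequalities apply (\cite{jz13}, \cite{sm14}; see \cite{jlz26} and \cite{jowz26} for recent developments). These inequalities also cover commuting variables. For this reason they give bounds such as $\exp(-x^{2}/2K^{2})$, which do not decay in $N$ when $x$ is fixed. Convergence of moments shows that the mass tends to zero. We do not know of an earlier exponential bound.

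We show that superconvergence fails: the norm of $S_{N}$ can equal the trivial bound $K\sqrt{N}$. However, the escaping mass is very small, and its size changes with $x$ in steps. In the worst case it decays like $e^{-cN}$ just above $2$, like $e^{-cN^{2}}$ above a second threshold, like $e^{-cN^{3}}$ above a third, and so on. We find all the thresholds. We also treat $x$ growing with $N$, up to the order $\sqrt{N}$. One sequence of finite-dimensional variables gives all the lower bounds.

The main tool is an inequality that compares the addition of a summand with a classical operation on two independent random numbers. Its proof adapts Cwikel's splitting of an operator into a bounded part and a Hilbert--Schmidt part (\cite{cwikel77}), in the multiplier form used in \cite{hkrv23}. The first step of the staircase needs a separate argument, which includes the Golden--Thompson method of \cite{aw02} and \cite{jz13}. The answer for growing $x$ resembles the known estimates for the largest eigenvalue of a subgraph of the discrete cube (\cite{samorodnitsky08}, \cite{bll18}). That analogy guided the proof, although we use no results about the cube.

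Section 2 fixes the notation and states the theorems. Section 3 constructs the extremal example and proves the lower bounds. The upper bounds are proved in Section 4, and Section 5 lists some remaining questions.

\section{Background and Main Theorems}

Let $\mathcal{A}$ be a von Neumann algebra with a faithful normal tracial state $E$. For bounded variables this is no loss of generality, by the GNS construction. We write $\|X\|_{p}=(E|X|^{p})^{1/p}$. If $X$ is self-adjoint, $\mu_{X}$ denotes its spectral measure and $F_{X}(t)=\mu_{X}((t,\infty))$. The semicircle law $\mu_{SC}$ has density $(2\pi)^{-1}\sqrt{4-s^{2}}$ on $[-2,2]$.

A sequence of zero-mean variables $\xi_{1},\xi_{2},\ldots$ satisfies \emph{Condition A} of \cite{kargin07} if the following hold for every $k$:
\begin{enumerate}
\item $E(\xi_{k}a)=0$ for every monomial $a$ in the variables $\xi_{i}$, $i\neq k$.
\item $E(\xi_{k}^{2}a)=E(\xi_{k}^{2})E(a)$ for every monomial $a$ in $\xi_{1},\ldots,\xi_{k-1}$.
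\item $E(\xi_{k}a\xi_{k}b)=E(\xi_{k}^{2})E(a)E(b)$ for all monomials $a,b$ in $\xi_{1},\ldots,\xi_{k-1}$.
\end{enumerate}
In particular, the algebra generated by $\xi_{1},\ldots,\xi_{k-1}$ is $2$-independent to $\xi_{k}$ in the sense of \cite{popa14}.

Fix $K\geq 1$. We call a sequence \emph{admissible} if it satisfies Condition A and every $\xi_{k}$ is self-adjoint with $E\xi_{k}^{2}=1$ and $\|\xi_{k}\|\leq K$. Put
\[
T_{0}=0,\qquad T_{k}=\xi_{1}+\ldots+\xi_{k},\qquad S_{N}=T_{N}/\sqrt{N},
\]
and abbreviate $\mu_{k}=\mu_{T_{k}}$ and $F_{k}=F_{T_{k}}$. By the main theorem of \cite{kargin07}, $\mu_{S_{N}}\to\mu_{SC}$ weakly for every admissible sequence. We study
\[
Q_{N}(x)=\sup \mu_{S_{N}}((x,\infty)),
\]
where the supremum is over all admissible sequences. Since $\{-\xi_{k}\}$ is also admissible, the left tail gives the same quantity.

Define an increasing sequence of thresholds by
\begin{equation}
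a_{0}=2,\qquad a_{r}(a_{r}-a_{r-1})=2K^{2},\quad a_{r}>0. \label{thresholds}
\end{equation}
Then $a_{r}^{2}-a_{r-1}^{2}\to 4K^{2}$, so $a_{r}\sim 2K\sqrt{r}$. For $K=1$ the first thresholds are $2$, $1+\sqrt{3}\approx 2.73$, $3.33$ and $3.85$.

\begin{theorem}\label{staircase}
Let $r\geq 1$ be an integer and let $a_{r-1}<x<a_{r}$. There are constants $c,C>0$, depending only on $K$ and $x$, such that for all sufficiently large $N$,
\[
\exp(-CN^{r})\leq Q_{N}(x)\leq \exp(-cN^{r}).
\]
\end{theorem}

The next theorem allows $r$ to grow with $N$.

\begin{theorem}\label{far}
There is a constant $C$, depending only on $K$, with the following property. For integers $1\leq r\leq N/2$, let $x_{N,r}=2K\sqrt{r(1-r/N)}$. Then
\[
Q_{N}(x_{N,r}+C)\leq e^{-\binom{N}{r}}\qquad\text{and}\qquad Q_{N}(x_{N,r}-2K)\geq (2K)^{-2\binom{N}{r}}.
\]
\end{theorem}

Theorem \ref{staircase} also gives the asymptotically best Khintchine-type constant for exponents that lie strictly between two consecutive powers of $N$.

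\begin{corollary}\label{norms}
Let $r\geq 0$ be an integer, and suppose that $p_{N}/N^{r}\to\infty$ and $p_{N}/N^{r+1}\to 0$. Then the supremum of $\|S_{N}\|_{p_{N}}$ over admissible sequences converges to $a_{r}$.
\end{corollary}

The proofs are organized around one operation. For real $s$ and $t$, let $s\star t$ be the largest eigenvalue of $\left(\begin{smallmatrix}s&K\\K&t\end{smallmatrix}\right)$. It is symmetric, increasing in both arguments, and satisfies $(s+u)\star(t+u)=s\star t+u$. We will use two descriptions of it:
\begin{gather}
\lambda\geq s\star t\quad\Longleftrightarrow\quad \lambda>\max(s,t)\ \text{ and }\ (\lambda-s)(\lambda-t)\geq K^{2}, \label{star1}\\
s\star t=\max_{0\leq w\leq 1}\left[ws+(1-w)t+2K\sqrt{w(1-w)}\right]. \label{star2}
\end{gather}

\section{Example}

Let $\zeta$ be a classical random variable that equals $K$ with probability $K^{-2}$ and $0$ otherwise, and let $\mathcal{C}$ be the algebra of functions of $\zeta$. Define finite-dimensional algebras
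\[
\mathcal{B}_{0}=\mathbb{C},\qquad \mathcal{B}_{k}=M_{2}(\mathcal{C}\otimes\mathcal{B}_{k-1}\otimes\mathcal{B}_{k-1}),
\]
with the normalized product traces. For $a\in\mathcal{B}_{k-1}$, write $a'=1\otimes a\otimes 1$ and $a''=1\otimes 1\otimes a$. The map $a\mapsto\mathrm{diag}(a',a'')$ is a unital trace-preserving embedding, and we use it to regard $\mathcal{B}_{k-1}$ as a subalgebra of $\mathcal{B}_{k}$. Let $\mathcal{A}$ be the tracial completion of the union, and put
\[
\xi_{k}=\begin{pmatrix}0&\zeta\\ \zeta&0\end{pmatrix}\in\mathcal{B}_{k}.
\]
For $K=1$, the variables $\xi_{1},\ldots,\xi_{k}$ are the standard generators of the $k$-fold wreath product of $\mathbb{Z}/2$, that is, of a Sylow $2$-subgroup of the symmetric group on $2^{k}$ letters. In that case $E$ restricts to the canonical trace of this group.

\begin{proposition}\label{example}
This sequence is admissible, each $\mu_{k}$ is symmetric, and for all real $s,t$,
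\begin{equation}
\mu_{k}([s\star t,\infty))\geq\frac{1}{2K^{2}}\,\mu_{k-1}([s,\infty))\,\mu_{k-1}([t,\infty)). \label{merge}
\end{equation}
\end{proposition}

\textbf{Proof:} Clearly $\|\xi_{k}\|=K$ and $E\xi_{k}^{2}=1$. For $a,b\in\mathcal{B}_{k-1}$ we have $\xi_{k}a\xi_{k}b=\zeta^{2}\,\mathrm{diag}(a''b',a'b'')$, whose expectation is $E(a)E(b)$. This gives A(2) and A(3).

Conjugation by $\mathrm{diag}(1,-1)$ in $\mathcal{B}_{k}$ fixes $\mathcal{B}_{k-1}$ and changes the sign of $\xi_{k}$. Any trace-preserving automorphism $\alpha$ of $\mathcal{B}_{n-1}$ extends to one of $\mathcal{B}_{n}$ that fixes $\xi_{n}$: apply $\mathrm{id}\otimes\alpha\otimes\alpha$ to each entry. Hence the joint distribution of the sequence is invariant under a change of sign of any one variable. This gives A(1) and the symmetry of $\mu_{k}$.

Finally,
\[
T_{k}=\begin{pmatrix}T_{k-1}'&\zeta\\ \zeta&T_{k-1}''\end{pmatrix},
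\]
and the three entries commute and are classically independent. So $\mu_{k}$ is the law of an eigenvalue of this random $2\times 2$ matrix, each of the two being chosen with probability $1/2$. Restricting to the event $\zeta=K$ and to the larger eigenvalue gives (\ref{merge}). QED.

Since $s\star s=s+K$, it follows that $\|S_{N}\|=K\sqrt{N}$. So superconvergence fails for this sequence.

\bigskip
\textbf{Proof of the lower bound in Theorem \ref{staircase}:} We prove the following statement about the example by induction on $r\geq 0$:
\begin{quote}
$(L_{r})$\quad For every $x<a_{r}$ there is $C$ such that $F_{k}(x\sqrt{k})\geq\exp(-Ck^{r})$ for all large $k$.
\end{quote}
For $r=0$ it follows from Kargin's central limit theorem. Assume $(L_{r-1})$ and let $x<a_{r}$. Choose $b$ with $\max(x,a_{r-1})<b<a_{r}$. By (\ref{thresholds}), there is $b'<a_{r-1}$ with $b(b-b')<2K^{2}$. Choose $C$ and $k_{1}$ so that for all $k\geq k_{1}$ we have $F_{k}(b'\sqrt{k})\geq\exp(-Ck^{r-1})$ and
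\[
\left(b\sqrt{k+1}-b\sqrt{k}\right)\left(b\sqrt{k+1}-b'\sqrt{k}\right)<K^{2}.
\]
This is possible because the left side tends to $b(b-b')/2$.

Put $s_{k}=b\sqrt{k}-b\sqrt{k_{1}}$. By (\ref{star1}), $s_{k+1}<s_{k}\star b'\sqrt{k}$ for $k\geq k_{1}$. Therefore (\ref{merge}) gives
\[
\mu_{k+1}([s_{k+1},\infty))\geq\frac{\exp(-Ck^{r-1})}{2K^{2}}\,\mu_{k}([s_{k},\infty)).
\]
By symmetry, $\mu_{k_{1}}([s_{k_{1}},\infty))\geq 1/2$. Multiplying these inequalities, we get $\mu_{k}([s_{k},\infty))\geq\exp(-C'k^{r})$. Since $s_{k}>x\sqrt{k}$ for large $k$, this proves $(L_{r})$. QED.

\bigskip
\textbf{Proof of the lower bound in Theorem \ref{far}:} For $k\geq 1$ and $0\leq j\leq k$, put
\[
\ell(k,j)=2K\left(\sqrt{j(k-j)}-\sqrt{k-1}\right).
\]
We first check that
\begin{equation}
\ell(k-1,j)\star\ell(k-1,j-1)\geq\ell(k,j)\qquad(1\leq j\leq k-1). \label{pascal}
\end{equation}
Let $\gamma=\sqrt{j(k-j)}$, so that $\gamma\geq\sqrt{k-1}$. Apply (\ref{star2}) with $w=1-j/k$, and use $\sqrt{n(n-1)}\geq n-\frac{1}{2}-\frac{1}{2n}$ for $n\geq 1$. The left side of (\ref{pascal}), divided by $2K$, is then at least
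\[
\frac{\gamma}{k}\left(\sqrt{(k-j)(k-j-1)}+\sqrt{j(j-1)}+1\right)-\sqrt{k-2}\ \geq\ \gamma-\frac{1}{2\gamma}-\sqrt{k-2}\ \geq\ \gamma-\sqrt{k-1}.
\]
This proves (\ref{pascal}). We now claim that
\[
\mu_{k}([\ell(k,j),\infty))\geq 2K^{2}(2K)^{-2\binom{k}{j}}.
\]
For $j=0$ and $j=k$, we have $\ell(k,j)\leq 0$ and the right side is $1/2$, so the claim follows from symmetry. The other cases follow by induction on $k$ from (\ref{merge}), (\ref{pascal}) and Pascal's rule. It remains to note that $\ell(N,r)>(x_{N,r}-2K)\sqrt{N}$. QED.

\section{Proof of the Main Results}

\textbf{Outline of Proof}: From now on $\{\xi_{k}\}$ is an arbitrary admissible sequence. Constants, and the meaning of ``$N$ large'', never depend on the sequence. The upper bound in Theorem \ref{staircase} is the case $k=N$ of the following statement:
\begin{quote}
$(U_{r})$\quad For every $\varepsilon>0$ there is $c>0$ such that, for large $N$ and all $0\leq k\leq N$,
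\[
F_{k}\left(a_{r-1}\sqrt{k}+\varepsilon\sqrt{N}\right)\leq\exp(-cN^{r}).
\]
\end{quote}
We first show that every admissible sequence obeys an approximate converse of (\ref{merge}). Iterating this converse gives the implication from $(U_{r})$ to $(U_{r+1})$, and also Theorem \ref{far}. The converse loses a power of $N$ each time it is used, so it cannot give $(U_{1})$. For $(U_{1})$ we obtain a stretched exponential bound by a Lindeberg-type expansion, and then improve that bound repeatedly.

\bigskip
Let $T=T_{k-1}$, $\xi=\xi_{k}$ and $\mu=\mu_{T}$. Condition A enters only through the identities
\begin{equation}
E(\xi f(T))=0,\qquad E(\xi f(T)\xi g(T))=Ef(T)\,Eg(T). \label{basic}
\end{equation}
They hold for polynomials, and therefore, by approximation in $L^{2}(\mu)$, for all bounded Borel functions $f$ and $g$. The second identity says that $f\otimes g\mapsto f(T)\xi g(T)$ extends to an isometry
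\[
J:L^{2}(\mu\otimes\mu)\to L^{2}(\mathcal{A},E).
\]
We also need a standard form of the minimax principle.

\begin{lemma}\label{minimax}
Let $X$ and $H$ be self-adjoint, and let $P$ be a projection with $PXP\leq PHP$. Then $F_{X}(t)\leq F_{H}(t)+E(1-P)$ for every $t$.
\end{lemma}

\textbf{Proof:} Let $e=1_{(t,\infty)}(X)$ and $f=1_{(-\infty,t]}(H)$. A unit vector $v$ in the range of $e\wedge f\wedge P$ would satisfy $t<\langle Xv,v\rangle\leq\langle Hv,v\rangle\leq t$. So this projection is zero, and $1\leq E(1-e)+E(1-f)+E(1-P)$. QED.

The next lemma is the converse of (\ref{merge}).

\begin{lemma}\label{onestep}
For $\ell<\lambda$ and $\eta>0$,
\[
F_{T+\xi}(\lambda+\eta)\leq F_{T}(\ell)+\eta^{-2}\,(\mu\otimes\mu)\{(s,t):\ s\leq\ell,\ t\leq\ell,\ s\star t>\lambda\}.
\]
\end{lemma}

\textbf{Proof:} Let $P=1_{(-\infty,\ell]}(T)$, $d(s)=(\lambda-s)/K$ and $D=d(T)P$. Then $D$ is positive and invertible in $P\mathcal{A}P$, and we take its complex powers in that algebra. The Cauchy density $\rho(y)=2/(\pi(1+4y^{2}))$ satisfies
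\begin{equation}
u^{1/2}\int_{-\infty}^{\infty}u^{iy}\rho(y)\,dy=u^{1/2}e^{-|\log u|/2}=\min(1,u)\qquad(u>0). \label{cauchy}
\end{equation}
Define
\[
B=\int_{-\infty}^{\infty}D^{iy}\xi D^{iy}\rho(y)\,dy,\qquad Y_{1}=D^{1/2}BD^{1/2},\qquad Y_{2}=P\xi P-Y_{1}.
\]
The operator $B$ is self-adjoint because $\rho$ is even, and $\|B\|\leq K$. Therefore $Y_{1}\leq KD=(\lambda-T)P$, and
\begin{equation}
P(T+\xi)P\leq\lambda P+Y_{2}. \label{split}
\end{equation}

By (\ref{cauchy}), $Y_{2}$ is the image under $J$ of the function that equals $1-\min(1,d(s)d(t))$ for $s,t\leq\ell$ and zero elsewhere. This function takes values in $[0,1]$. By (\ref{star1}), it vanishes unless $s\star t>\lambda$. Hence $E(Y_{2}^{2})$ is at most the product measure in the statement.

Let $P'=P\,1_{(-\infty,\eta]}(Y_{2})$. Chebyshev's inequality gives $E(1-P')\leq F_{T}(\ell)+\eta^{-2}E(Y_{2}^{2})$, and (\ref{split}) gives $P'(T+\xi)P'\leq(\lambda+\eta)P'$. Apply Lemma \ref{minimax} with $H=\lambda+\eta$. QED.

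Iterating Lemma \ref{onestep} reduces tail estimates to a deterministic problem.

\begin{lemma}\label{ladder}
Let $0<\delta\leq 1$. Suppose that real numbers $\Lambda_{k}(m)$, defined for integers $0\leq k\leq N$ and $m\geq 0$, are non-decreasing in $m$ and satisfy

(a) $\Lambda_{0}(0)\geq 0$, and $F_{k}(\Lambda_{k}(0))\leq\delta/(7N^{4})$ for $1\leq k\leq N$;

(b) $\Lambda_{k}(m)-1/N\geq\Lambda_{k-1}(i)\star\Lambda_{k-1}(m-i)$ for $k\geq 1$, $m\geq 1$ and $0\leq i\leq m$.

\noindent Then $F_{k}(\Lambda_{k}(m))\leq\delta^{m+1}$ for all $k$ and $m$.
\end{lemma}

\textbf{Proof:} Write $M=7N^{4}$ and $\pi_{k}(m)=F_{k}(\Lambda_{k}(m))$. We show by induction on $k$ that
\begin{equation}
\pi_{k}(m)\leq\frac{k\,\delta^{m+1}}{M(m+1)^{2}}. \label{ladderclaim}
\end{equation}
For $k=0$ the left side is zero. For $k\geq 1$ and $m=0$, the bound follows from (a).

Let $k,m\geq 1$. Apply Lemma \ref{onestep} with $\ell=\Lambda_{k-1}(m)$, $\lambda=\Lambda_{k}(m)-1/N$ and $\eta=1/N$; note that $\ell<\lambda$ by (b). Suppose that $s,t\leq\ell$ and $s\star t>\lambda$. Let $i\leq m$ be the least index with $s\leq\Lambda_{k-1}(i)$. By (b), we must have $t>\Lambda_{k-1}(m-i)$. Since $t\leq\ell$, this forces $i\geq 1$, and then $s>\Lambda_{k-1}(i-1)$. Consequently,
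\[
\pi_{k}(m)\leq\pi_{k-1}(m)+N^{2}\sum_{i=1}^{m}\pi_{k-1}(i-1)\,\pi_{k-1}(m-i).
\]
Now
\[
\sum_{i=1}^{m}\frac{1}{i^{2}(m+1-i)^{2}}=\frac{1}{(m+1)^{2}}\sum_{i=1}^{m}\left(\frac{1}{i}+\frac{1}{m+1-i}\right)^{2}\leq\frac{7}{(m+1)^{2}}.
\]
So, by the inductive hypothesis, the last term in the bound for $\pi_{k}(m)$ is at most $7N^{4}\delta^{m+1}/(M^{2}(m+1)^{2})$. This equals $\delta^{m+1}/(M(m+1)^{2})$, and (\ref{ladderclaim}) follows. QED.

\bigskip
We turn to $(U_{1})$. Let $\phi_{k}(z)=Ee^{zT_{k}}$, and for $t\geq 0$ let
\[
\psi_{t}(z)=\int e^{z\sqrt{t}\,s}\,d\mu_{SC}(s)=\sum_{n\geq 0}\frac{\mathrm{Cat}_{n}\,t^{n}z^{2n}}{(2n)!},
\]
where $\mathrm{Cat}_{n}$ are the Catalan numbers. The following lemma is a quantitative version of the comparison of second derivatives in \cite{kargin07}.

\begin{lemma}\label{mgf}
For $0\leq z\leq 1/K$ and $k\geq 0$, we have $\phi_{k}(z)\leq e^{kK^{3}z^{3}}\psi_{k}(z)$.
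\end{lemma}

\textbf{Proof:} Expand
\[
e^{z(T+\xi)}=\sum_{n\geq 0}z^{n}\int e^{s_{0}zT}\xi e^{s_{1}zT}\cdots\xi e^{s_{n}zT}\,ds,
\]
where the $n$-th integral is over the simplex $s_{i}\geq 0$, $\sum s_{i}=1$, of volume $1/n!$. The expectations of the terms with $n=1$ and $n=2$ are given by (\ref{basic}). By H\"{o}lder's inequality for traces, the expectation of the $n$-th term is at most $(zK)^{n}\phi_{k-1}(z)/n!$ in absolute value. Hence
\[
\phi_{k}(z)\leq(1+K^{3}z^{3})\phi_{k-1}(z)+\frac{z^{2}}{2}\int_{0}^{1}\phi_{k-1}(sz)\,\phi_{k-1}((1-s)z)\,ds.
\]
The Catalan recursion shows that
\[
\partial_{t}\psi_{t}(z)=\frac{z^{2}}{2}\int_{0}^{1}\psi_{t}(sz)\,\psi_{t}((1-s)z)\,ds.
\]
Moreover, $\psi_{t}(z)$ is increasing and convex in $t$, so $\psi_{k-1}+\partial_{t}\psi_{t}|_{t=k-1}\leq\psi_{k}$. Assume the lemma for $k-1$. Since $s^{3}+(1-s)^{3}\leq 1$, we obtain
\[
\phi_{k}(z)\leq e^{(k-1)K^{3}z^{3}}(1+K^{3}z^{3})\psi_{k}(z).
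\]
The case $k=0$ is trivial, so the lemma follows by induction. QED.

To improve the resulting tail bound, we follow a truncated exponential moment. For $\theta>0$, put
\[
\Phi_{X}(\lambda)=E\min\left(1,e^{\theta(X-\lambda)}\right)\geq F_{X}(\lambda).
\]

\begin{lemma}\label{chernoff}
Let $u<v<\lambda$ and $\eta>0$. Put $\kappa=K^{2}/(v-u)$ and $G=\int_{(-\infty,u]}(v-s)^{-1}d\mu(s)$. If $\lambda'\geq\lambda+\eta+e^{\theta\kappa}G$, then
\[
\Phi_{T+\xi}(\lambda')\leq\Phi_{T}(\lambda)+\eta^{-2}F_{T}(u)^{2}+e^{-\theta(\lambda'-v-K)}.
\]
\end{lemma}

\textbf{Proof:} Let $q=1_{(-\infty,u]}(T)$, $p=1_{(u,\lambda]}(T)$, $R=q(v-T)^{-1}$ and $W=p\xi R\xi p$. Then $E(R)=G$ and $0\leq W\leq\kappa$. Expanding $V^{*}V\geq 0$ for $V=R^{1/2}\xi p-(q(v-T))^{1/2}$, we get $p\xi q+q\xi p\leq W+q(v-T)$. Therefore
\begin{equation}
(p+q)(T+\xi)(p+q)\leq pT+p\xi p+W+(v+K)q. \label{schur}
\end{equation}

Let $P=q+p\,1_{(-\infty,\eta]}(p\xi p)$. By (\ref{basic}), $E((p\xi p)^{2})=E(p)^{2}$. Hence
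\[
E(1-P)\leq F_{T}(\lambda)+\eta^{-2}F_{T}(u)^{2}.
\]
By (\ref{schur}), $P(T+\xi)P\leq PHP$, where $H=pT+\eta p+W+(v+K)(1-p)$. Integrate the conclusion of Lemma \ref{minimax} against the probability measure with distribution function $\min(1,e^{\theta(t-\lambda')})$. This gives
\[
\Phi_{T+\xi}(\lambda')\leq E(1-P)+e^{-\theta(\lambda'-v-K)}+e^{\theta(\eta-\lambda')}E\left(pe^{\theta(pT+W)}\right).
\]

We now use the Golden--Thompson inequality $E(e^{X+Y})\leq E(e^{X}e^{Y})$, valid for self-adjoint elements of a von Neumann algebra with a finite trace (\cite{ruskai72}), in the algebra $p\mathcal{A}p$. Together with $e^{\theta W}\leq 1+\theta e^{\theta\kappa}W$ and (\ref{basic}), it yields
\[
E\left(pe^{\theta(pT+W)}\right)\leq E(pe^{\theta T})+\theta e^{\theta\kappa}E(\xi R\xi\,pe^{\theta T})=\left(1+\theta e^{\theta\kappa}G\right)E(pe^{\theta T}).
\]
By the assumption on $\lambda'$, the last term in the bound for $\Phi_{T+\xi}(\lambda')$ is at most $E(pe^{\theta(T-\lambda)})$. Finally, $F_{T}(\lambda)+E(pe^{\theta(T-\lambda)})\leq\Phi_{T}(\lambda)$. QED.

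\begin{proposition}\label{first}
Statement $(U_{1})$ holds.
\end{proposition}

\textbf{Proof:} Fix $0<\varepsilon<1$, and put
\[
t_{k}=k+\varepsilon N,\qquad b_{k}=(2+\varepsilon)\sqrt{t_{k}},\qquad z_{0}=N^{-2/5}.
\]
Throughout, $N$ is large in terms of $K$ and $\varepsilon$, and all estimates are uniform in $0\leq k\leq N$. By Lemma \ref{mgf}, $\phi_{k}(z)\leq(1+o(1))\psi_{t_{k}}(z)$ uniformly for $0\leq z\leq z_{0}$. Since $\psi_{t}(z)\leq e^{2z\sqrt{t}}$, we have
\begin{equation}
F_{k}(b_{k})\leq e^{-z_{0}b_{k}}\phi_{k}(z_{0})\leq 2\exp\left(-\varepsilon^{3/2}N^{1/10}\right). \label{start}
\end{equation}

Next we estimate the quantity $G$ of Lemma \ref{chernoff} for the measure $\mu_{k}$, when $b_{k}\leq u\leq v-1$. Write
\[
G=\int_{0}^{\infty}e^{-zv}\int_{(-\infty,u]}e^{zs}\,d\mu_{k}(s)\,dz.
\]
The part with $z\leq z_{0}$ is at most $1+o(1)$ times
\[
\int_{0}^{\infty}e^{-2z\sqrt{t_{k}}}\psi_{t_{k}}(z)\,dz=\frac{1}{\sqrt{t_{k}}}\int\frac{d\mu_{SC}(s)}{2-s}=\frac{1}{\sqrt{t_{k}}}.
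\]
For $z\geq z_{0}$, the inner integral is at most $e^{(z-z_{0})u}\phi_{k}(z_{0})$. So this part is at most $e^{-z_{0}v}\phi_{k}(z_{0})/(v-u)$, which is negligible by (\ref{start}). Thus $G\leq(1+o(1))t_{k}^{-1/2}$. On the other hand, $b_{k+1}-b_{k}\geq(1+\varepsilon/2)t_{k+1}^{-1/2}$. Therefore, for all such $u$ and $v$,
\begin{equation}
b_{k+1}-b_{k}\geq\frac{1}{N}+\left(1+\frac{\varepsilon}{4}\right)G. \label{drift}
\end{equation}

Define $c>0$ by $e^{300cK^{2}}=1+\varepsilon/4$. We claim that for every $y\geq\log N$,
\begin{equation}
F_{k}(b_{k}+y)\leq e^{-cy^{2}}\qquad\text{for all }0\leq k\leq N. \label{gauss}
\end{equation}
For $\log N\leq y\leq 1.2\log N$ this follows from (\ref{start}). It is therefore enough to show that if (\ref{gauss}) holds for some $y\geq\log N$, then it holds for $1.2y$.

Apply Lemma \ref{chernoff} to $T_{k}$ and $\xi_{k+1}$, with $\theta=30cy$, $\eta=1/N$ and
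\[
u=b_{k}+y,\qquad v=b_{k}+1.1y,\qquad\lambda=b_{k}+1.2y,\qquad\lambda'=b_{k+1}+1.2y.
\]
Here $\theta\kappa=300cK^{2}$, so the hypothesis of the lemma is (\ref{drift}). Since $y\geq 30K$, we have $\theta(\lambda'-v-K)\geq 30cy(0.1y-K)\geq 2cy^{2}$. Using (\ref{gauss}) to bound $F_{k}(u)$, we obtain
\[
\Phi_{T_{k+1}}(b_{k+1}+1.2y)\leq\Phi_{T_{k}}(b_{k}+1.2y)+(N^{2}+1)e^{-2cy^{2}}.
\]
Also $\Phi_{T_{0}}(b_{0}+1.2y)\leq e^{-2cy^{2}}$. Summing over the steps, we find that
\[
F_{k}(b_{k}+1.2y)\leq 3N^{3}e^{-2cy^{2}}\leq e^{-c(1.2y)^{2}}.
\]
The last inequality holds for all $y\geq\log N$ once $N$ is large. This proves (\ref{gauss}).

Take $y=\varepsilon\sqrt{N}$. Then $b_{k}+y\leq 2\sqrt{k}+5\sqrt{\varepsilon N}$, so $F_{k}(2\sqrt{k}+5\sqrt{\varepsilon N})\leq e^{-c\varepsilon^{2}N}$. Since $\varepsilon$ is arbitrary, this is $(U_{1})$. QED.

\bigskip
\textbf{Proof of the upper bound in Theorem \ref{staircase}:} By Proposition \ref{first}, it remains to deduce $(U_{r+1})$ from $(U_{r})$. Fix $\varepsilon>0$, let $c$ be given by $(U_{r})$, and put $\delta=\exp(-cN^{r}/2)$. Define
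\[
\Lambda_{k}(0)=a_{r-1}\sqrt{k}+\varepsilon\sqrt{N},\qquad
\Lambda_{k}(m)=a_{r}\sqrt{k}+\varepsilon\sqrt{N}+3K\sqrt{m}+\frac{k}{N}\quad(m\geq 1).
\]
Condition (a) of Lemma \ref{ladder} holds for large $N$.

We verify (b) by means of (\ref{star1}). Let $\lambda=\Lambda_{k}(m)-1/N$, which exceeds $\Lambda_{k-1}(i)$ for all $i\leq m$. For $i=0$, and by symmetry for $i=m$,
\[
(\lambda-\Lambda_{k-1}(m))(\lambda-\Lambda_{k-1}(0))\geq\frac{a_{r}}{2\sqrt{k}}\,(a_{r}-a_{r-1})\sqrt{k}=K^{2}.
\]
This is where the thresholds (\ref{thresholds}) come from. For $1\leq i\leq m-1$ we have
\[
\lambda-\Lambda_{k-1}(i)\geq 3K(\sqrt{m}-\sqrt{i})\geq\frac{3K(m-i)}{2\sqrt{m}},
\]
and therefore
\[
(\lambda-\Lambda_{k-1}(i))(\lambda-\Lambda_{k-1}(m-i))\geq\frac{9K^{2}\,i(m-i)}{4m}\geq\frac{9K^{2}}{8}.
\]

So Lemma \ref{ladder} applies. Taking $m=\lfloor\varepsilon^{2}N/(9K^{2})\rfloor$, we get, for large $N$ and all $k\leq N$,
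\[
F_{k}\left(a_{r}\sqrt{k}+3\varepsilon\sqrt{N}\right)\leq\delta^{m+1}\leq\exp\left(-\frac{c\varepsilon^{2}}{18K^{2}}N^{r+1}\right).
\]
This is $(U_{r+1})$. QED.

\bigskip
\textbf{Proof of the upper bound in Theorem \ref{far}:} There is $C_{0}=C_{0}(K)$ such that $F_{k}(C_{0}\sqrt{N})\leq 1/(7eN^{4})$ for all $N\geq 1$ and $k\leq N$. For large $N$ this follows from $(U_{1})$, and for the remaining $N$ from $\|T_{k}\|\leq KN$.

Let $h(w)=-w\log w-(1-w)\log(1-w)$. For $\alpha>0$, put
\[
\beta=\max_{0\leq w\leq 1}\left[2K\sqrt{w(1-w)}-\alpha h(w)\right]\geq 0.
\]
For $0<p<1$ we have $w\log p+(1-w)\log(1-p)\leq-h(w)$. So (\ref{star2}) gives
\begin{equation}
(\alpha\log p)\star(\alpha\log(1-p))\leq\beta. \label{gibbs}
\end{equation}
Define
\[
\Lambda_{k}(0)=C_{0}\sqrt{N},\qquad
\Lambda_{k}(m)=(C_{0}+K^{2})\sqrt{N}+\alpha\log m+k\left(\beta+\frac{1}{\sqrt{N}}+\frac{1}{N}\right)\quad(m\geq 1).
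\]
Condition (a) of Lemma \ref{ladder} holds with $\delta=1/e$. In condition (b), the left side is $\lambda=\Lambda_{k-1}(m)+\beta+N^{-1/2}$. For $i=0$ and $i=m$, condition (b) follows from (\ref{star1}), since $\lambda-\Lambda_{k-1}(m)\geq N^{-1/2}$ and $\lambda-\Lambda_{k-1}(0)\geq K^{2}\sqrt{N}$. For $1\leq i\leq m-1$, it follows from (\ref{gibbs}) with $p=i/m$. Hence, for every $m\geq 1$,
\begin{equation}
F_{N}\left((C_{0}+K^{2}+2)\sqrt{N}+\alpha\log m+N\beta\right)\leq e^{-m}. \label{double}
\end{equation}

It remains to choose $\alpha$. The function maximized in the definition of $\beta$ is symmetric about $1/2$. In terms of $z=\frac{1}{2}\log\frac{1-w}{w}$, its derivative with respect to $w$ equals $2K\sinh z-2\alpha z$. Let $z_{*}\geq 0$ correspond to $w=r/N$. Take $\alpha=K\sinh(z_{*})/z_{*}$, or $\alpha=K$ if $z_{*}=0$. Since $\sinh(z)/z$ increases for $z\geq 0$, the maximum is attained at $w=r/N$. For $m=\binom{N}{r}\leq e^{Nh(r/N)}$ we obtain
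\[
\alpha\log m+N\beta\leq 2K\sqrt{r(N-r)}=x_{N,r}\sqrt{N}.
\]
Now (\ref{double}) gives the claim with $C=C_{0}+K^{2}+2$. QED.

\bigskip
\textbf{Proof of Corollary \ref{norms}:} Write $p=p_{N}$. For the example of Section 3 and $0<x<a_{r}$, statement $(L_{r})$ gives $\|S_{N}\|_{p}\geq x\exp(-CN^{r}/p)$, and the right side tends to $x$. Conversely, for every admissible sequence and every $\varepsilon>0$,
\[
\|S_{N}\|_{p}\leq a_{r}+\varepsilon+(a_{r+1}+1)\left(2Q_{N}(a_{r}+\varepsilon)\right)^{1/p}+K\sqrt{N}\left(2Q_{N}(a_{r+1}+1)\right)^{1/p}.
\]
The last two terms tend to zero, by $(U_{r+1})$ and $(U_{r+2})$ respectively. QED.

\section{Concluding Remarks}

The staircase has a simple explanation. A rare part of the spectrum can be pushed upward at each step by coupling it to another part, and under Condition A the masses of the two parts multiply. Coupling to the edge of the semicircle costs a constant factor per step, and $N$ such steps reach $a_{1}$. To go further, one must couple to a part that is itself exponentially rare, and $N$ such steps cost $e^{-cN^{2}}$. The pattern then repeats.

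The upper bounds use only the norm bound and the identities (\ref{basic}), which relate each summand to the sum of its predecessors. So they hold under an assumption weaker than Condition A, while the lower bounds are attained under the full condition.

We have not determined the order of $\log Q_{N}(a_{r})$ at the thresholds themselves. We also have not shown that $N^{-r}\log Q_{N}(x)$ converges for $a_{r-1}<x<a_{r}$. It would be interesting to know whether it does, and whether the example of Section 3 attains the limit.

\end{document}
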